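\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Maximum likelihood estimation of a structured log-concave density:
an exact criterion for existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cule, Samworth and Stewart showed that $n\geq d+1$ observations in $\R^d$
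almost surely determine a unique log-concave maximum likelihood estimator.
We extend their theorem to every class of log-concave densities that is
closed under changes of location and scale, products of powers,
exponential tilting and limits, and we replace the bound on $n$ by a
necessary and sufficient condition on the data. Each such class has an
associated cone of matrices. The estimator exists if and only if the
Gaussian maximum likelihood estimator with precision matrix in this cone
exists, and it is then unique. In particular, the log-concave densities
that are Markov with respect to an arbitrary graph need exactly as many
observations as the Gaussian graphical model: five suffice on any planar
graph, whatever the dimension. We also prove the conjecture of Kubjas,
Kuznetsova, Robeva, Semnani and Sodomaco that, when the clique factors are
log-concave, it is enough for $n$ to exceed the clique number. The main
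tool is an exponential envelope for a log-concave density that inherits
the structure of the density.

\bigskip
\noindent{\bf Keywords:} Graphical models, John ellipsoid, log-concavity,
maximum likelihood threshold, nonparametric density estimation, total
positivity
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

It has been understood since the work of \citet{Grenander} that a
constraint on the shape of a density can take the place of a smoothing
parameter. For log-concave densities on the line, this approach goes back
to \citet{Walther}. The basic multivariate result is due to \citet{CSS}:
a sample of size $n\geq d+1$ from a log-concave density on $\R^d$ almost
surely has a unique log-concave maximum likelihood estimator. This
estimator is supported on the convex hull of the data, and its logarithm
is a piecewise affine `tent function'.

With fewer observations the data lie in a hyperplane, near which a
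log-concave density can concentrate, and the likelihood is unbounded. The
same happens for Gaussian densities, where the usual remedy is to assume
some structure, such as conditional independence. The number of
observations that a Gaussian model then needs has been studied in depth,
and is often bounded independently of $d$. It is natural to ask how many
more are needed when normality is weakened to log-concavity.

In this paper we show that none are. Section~\ref{Sec:Models} introduces
the classes of densities to which the result applies, and attaches to each
class $\F$ a cone $\K(\F)$ of positive semi-definite matrices. In
Section~\ref{Sec:Main} we prove a dichotomy that is valid for every data
set. If some non-zero matrix in $\K(\F)$ annihilates all of the
differences $X_i-X_j$, then the likelihood is unbounded on $\F$.
Otherwise it has exactly one maximiser, whose support we identify. The
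theorem of \citet{CSS} corresponds to the cone of all positive
semi-definite matrices. Section~\ref{Sec:Graphs} works out the
consequences for graphical models.

Several extensions of that theorem are already known. \citet{DSS}
replaced the empirical distribution by a general one, and our main theorem
is stated in the same generality. \citet{SW} proved existence for larger,
heavier-tailed classes, which we do not consider. Closest to our work are
two papers that lower the sample size. \citet{RSTU} showed that three
observations suffice under total positivity, and two under a stronger
constraint. \citet{KKRSS} studied products of log-concave functions of the
cliques of a graph. They proved existence and uniqueness when the graph is
chordal and $n$ exceeds its clique number, and conjectured that chordality
is unnecessary. Both papers control the likelihood by showing that the
constraint enlarges the convex hull of the data to a set of full
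dimension. For the class of all log-concave densities that are Markov with
respect to a graph, this is not enough: we shall see that the enlarged set
can have full dimension while the likelihood is unbounded, and that the
logarithm of the estimator need not be a tent function. To our knowledge,
the exact sample size for this class was not known. Its Gaussian
counterpart is the subject of \citet{Buhl}, \citet{Uhler} and \citet{GS}.

Section~\ref{Sec:Discussion} contains some closing remarks.
Appendix~\ref{Sec:Background} collects the facts from convex analysis that
we use. The proofs are in Appendix~\ref{Sec:Proofs}, apart from the
opening of the proof of Theorem~\ref{Thm:Main}, which shows how the pieces
fit together.

\section{Log-concave models: examples and properties}
\label{Sec:Models}

Let $\F_0$ be the class of upper semi-continuous log-concave densities on
$\R^d$. For $f\in\F_0$, write $\varphi_f=-\log f$ and let $D_f$ be the
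interior of $\{f>0\}$. The \emph{support} of $f$ is the closure
$\bar D_f$. We call a non-empty class $\F\subseteq\F_0$ a \emph{model} if
it has the following properties.
\begin{description}
\item[(M1)] If $f\in\F$, $a\in\R^d$ and $t>0$, then $x\mapsto t^df(a+tx)$
belongs to $\F$.
\item[(M2)] If $f,g\in\F$, $\alpha,\beta>0$ and $b\in\R^d$, and if
$f(x)^\alpha g(x)^\beta e^{\ip{b}{x}}$ has a finite, positive integral,
then the density proportional to this function belongs to $\F$.
\item[(M3)] If $f_k\in\F$, $f\in\F_0$ and $f_k\to f$ in $L^1$, then
$f\in\F$.
\end{description}
Clearly $\F_0$ is a model, and so is any non-empty intersection of models.

The function $\varphi_f$ can bend inside $D_f$ or at its boundary, and we
record both. If $\rho$ is a smooth probability density with compact
support in $D_f$, let
\[
H(f,\rho)=\int_{D_f}\varphi_f(y)\,\nabla^2\rho(y)\,dy.
\]
This is the Hessian at the origin of the convex function
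$z\mapsto\int\varphi_f(y+z)\rho(y)\,dy$, so it is positive semi-definite.
Let $N(f)$ be the set of unit vectors $u$ such that, at some boundary
point of $D_f$, the only outer unit normal is $u$. The \emph{curvature
cone} $\K(f)$ is the closed convex cone generated by the matrices
$H(f,\rho)$ and the matrices $uu^T$ with $u\in N(f)$. For a model $\F$,
let $\K(\F)$ be the closed convex cone generated by
$\bigcup_{f\in\F}\K(f)$, and let $N(\F)=\bigcup_{f\in\F}N(f)$.

For a Gaussian density, $\K(f)$ is the ray through the precision matrix.
Our first proposition finds a substitute for the precision matrix in the
curvature cone of any log-concave density. We write
$\|x\|_K=(x^TKx)^{1/2}$, and $v_d$ for the volume of the unit ball.

\begin{prop}
\label{Prop:Envelope}
For every $f\in\F_0$ there exist $\mu\in\R^d$ and a positive definite
$K\in\K(f)$ such that
\[
f(x)\leq\frac{e^{2d}}{v_d}\,(\det K)^{1/2}\exp(-\|x-\mu\|_K)
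\qquad\text{for all }x\in\R^d.
\]
\end{prop}

Envelopes of this form with an unrestricted matrix $K$ are familiar; the
point is that $K\in\K(f)$. We take $(\mu,K)$ from the ellipsoid whose
uniform distribution is closest to $f$ in Kullback--Leibler divergence.
This combines two known ideas. For a uniform density it gives the
ellipsoid of \citet{John}, whose matrix is a positive combination of the
matrices $uu^T$ at the contact points. For the best Gaussian approximation
to a smooth density, the precision matrix is an average of
$\nabla^2\varphi_f$ \citep{OA}. Other versions of John's ellipsoid for
log-concave functions are developed by \citet{AGJV}, \citet{IN} and
\citet{Ivanov}.

Any closed convex conic restriction on the curvature defines a model.

\begin{prop}
\label{Prop:Cones}
Let $\K$ be a closed convex cone of positive semi-definite matrices that
contains a positive definite matrix. Let
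$\F(\K)=\{f\in\F_0:\K(f)\subseteq\K\}$, and let $\G(\K)$ be the class of
Gaussian densities with arbitrary mean and with precision matrix in $\K$.
Then $\F(\K)$ and $\G(\K)$ are models, and both have curvature cone $\K$.
\end{prop}

Our main examples are defined without reference to curvature. Let $G$ be
an undirected graph on $\{1,\ldots,d\}$.
\begin{enumerate}
\item The \emph{log-concave graphical model} $\M_G$ consists of those
$f\in\F_0$ under which the coordinates in $A$ and in $B$ are conditionally
independent given those in $S$, whenever $A,B,S$ partition
$\{1,\ldots,d\}$ and no edge joins $A$ to $B$. This is the global Markov
property.
\item The subclass $\F_G$ of \citet{KKRSS} consists of those $f\in\F_0$ of
the form $f(x)=\prod_Ce^{-\varphi_C(x_C)}$, where $C$ runs over the
maximal cliques of $G$ and each $\varphi_C$ is convex.
\item The \emph{totally positive} class $\T$ of \citet{RSTU} consists of
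those $f\in\F_0$ with $f(x)f(x')\leq f(x\wedge x')f(x\vee x')$ for all
$x,x'$.
\end{enumerate}
Let $\K_G$ be the cone of positive semi-definite $K$ with $K_{ij}=0$
whenever $i$ and $j$ are distinct and non-adjacent. Let
$\K_G'\subseteq\K_G$ consist of the sums $\sum_CK_C$, where each $K_C$ is
positive semi-definite and vanishes outside $C\times C$.

\begin{prop}
\label{Prop:Examples}
The classes $\M_G$, $\F_G$ and $\T\cap\M_G$ are models. Their curvature
cones are $\K_G$, $\K_G'$ and
$\{K\in\K_G:K_{ij}\leq0\text{ for }i\neq j\}$ respectively.
\end{prop}

The proof applies unchanged if $\M_G$ is defined by the pairwise Markov
property, that is, if $A$ and $B$ are restricted to be singletons.

\section{Existence, uniqueness and support of the estimator}
\label{Sec:Main}

Let $\F$ be a model and let $P$ be a probability measure on $\R^d$. Since
log-concave densities are bounded, the log-likelihood
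$L(f,P)=\int\log f\,dP$ is well defined in $[-\infty,\infty)$. A
\emph{maximum likelihood estimator} over $\F$ is a maximiser of
$L(\cdot,P_n)$, where $P_n$ is the empirical distribution of
$X_1,\ldots,X_n$. Let $V_P$ be the linear span of
$\{x-x':x,x'\in\supp P\}$, and consider the condition
\begin{description}
\item[(E)] no non-zero $K\in\K(\F)$ satisfies $Kv=0$ for all $v\in V_P$.
\end{description}
When $P=P_n$, this says that $\tr(K\Sh)>0$ for all non-zero $K\in\K(\F)$,
where $\Sh=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$.

\begin{thm}
\label{Thm:Main}
Let $\F$ be a model, and suppose that $L(f,P)>-\infty$ for some $f\in\F$,
as is always the case when $P=P_n$. If \textbf{\textup{(E)}} holds, then
$L(\cdot,P)$ has a unique maximiser over $\F$, and its support is
\[
R_P=\Bigl\{x\in\R^d:\ip{u}{x}\leq\sup_{z\in\supp P}\ip{u}{z}
\ \text{ for all }u\in N(\F)\Bigr\}.
\]
If \textbf{\textup{(E)}} fails, then $\sup_{f\in\F}L(f,P)=\infty$.
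\end{thm}

\noindent\textsc{First Part of Proof.}
By (M1), some member of $\F$ is positive on any given finite set, which
justifies the remark about $P_n$. In general, the hypothesis and
(\ref{Eq:Tail}) imply that $P$ has a finite first moment. For positive
definite $K$, put
\[
\Lambda_P(\mu,K)=\frac12\log\det K-\int\|x-\mu\|_K\,dP(x).
\]
Proposition~\ref{Prop:Envelope} assigns to each $f\in\F$ a pair $(\mu,K)$,
with $K\in\K(\F)$, such that
\begin{equation}
\label{Eq:Reduction}
L(f,P)\leq2d-\log v_d+\Lambda_P(\mu,K).
\end{equation}
The likelihood is therefore controlled by a function of finitely many
variables. In the Appendix we deduce that
\begin{enumerate}
\item[(i)] under (E), a maximising sequence has a common integrable
envelope, and a maximiser exists.
\end{enumerate}
We then magnify members of $\F$ near a point, which shows that each
generator of $\K(\F)$ can be used to modify a density without leaving
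$\F$. This gives the remaining steps:
\begin{enumerate}
\item[(ii)] every maximiser has support $R_P$;
\item[(iii)] there is at most one maximiser;
\item[(iv)] if (E) fails, then the likelihood is unbounded.
\end{enumerate}

For $\F=\F_0$, condition (E) says that $V_P=\R^d$, and $R_P$ is the closed
convex hull of $\supp P$. We recover the existence and uniqueness theorems
of \citet{CSS} and \citet{DSS}, which are sharp for that class. For a
sample from a density, $n\geq d+1$ observations suffice almost surely in
every model. However, if $n=d\geq2$, then $V_{P_n}$ is almost surely a
hyperplane, and its normal direction has an absolutely continuous
distribution. So $d+1$ observations are needed only by models for which
$uu^T\in\K(\F)$ on a set of directions $u$ of positive measure.

Since (E) involves the model only through its cone, we can compare $\F$
with a Gaussian model.

\begin{thm}
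\label{Thm:Gauss}
Let $\F$ be a model, let $\G=\G(\K(\F))$, and let $X_1,\ldots,X_n$ be any
points of $\R^d$. A maximum likelihood estimator over $\F$ exists if and
only if one exists over $\G$. In that case both are unique, and
\[
\max_{f\in\F}L(f,P_n)\leq\max_{g\in\G}L(g,P_n)+\frac d2\log(32nd^2).
\]
\end{thm}

In each example of Section~\ref{Sec:Models} we have $\G\subseteq\F$, so
the first maximum is also at least the second. The coefficient of $\log n$
cannot be reduced. Indeed, take $\F=\F_0$, and let the data be the
coordinate vectors $e_1,\ldots,e_d$ together with $n-d$ copies of the
origin. A product of exponential densities attains $d\log n-d$, whereas
the Gaussian maximum is $\frac d2\log n+O(1)$ as $n\to\infty$.

\section{Sample sizes for graphical models}
\label{Sec:Graphs}

Let $\omega(G)$ be the size of the largest clique of $G$. The
\emph{maximum likelihood threshold} $\mathrm{mlt}(G)$ is the smallest
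sample size for which the estimator in the mean-zero Gaussian graphical
model exists almost surely. Equivalently, it is the smallest $m$ such that
for almost every $m$-tuple of vectors, no non-zero $K\in\K_G$ annihilates
them all. In the next result, the criteria involving $\Sh$ hold for every
data set, while the probability statements refer to a random sample from
any $f_0\in\F_0$.

\begin{cor}
\label{Cor:Graphs}
Let $G$ be any graph on $\{1,\ldots,d\}$.
\begin{enumerate}
\item[(a)] The maximum likelihood estimator over $\M_G$ exists, and is
then unique, if and only if $\tr(K\Sh)>0$ for all non-zero $K\in\K_G$.
This has probability one if and only if $n\geq\mathrm{mlt}(G)+1$.
\item[(b)] The estimator over $\F_G$ exists, and is then unique, if and
only if $\Sh_{CC}$ is non-singular for every clique $C$. This has
probability one if and only if $n\geq\omega(G)+1$.
\item[(c)] The estimator over $\T\cap\M_G$ exists, and is then unique, if
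and only if $\Sh_{ii}>0$ for every $i$ and
$\Sh_{ij}<(\Sh_{ii}\Sh_{jj})^{1/2}$ for every edge $\{i,j\}$. This has
probability one when $n\geq3$.
\end{enumerate}
\end{cor}

The additional observation in~(a) accounts for the unknown location, and
is needed in the Gaussian model too when the mean is unknown. \citet{Buhl}
showed that $\mathrm{mlt}(G)\geq\omega(G)$, with equality for chordal
graphs. \citet[Theorem~3.7, Corollaries~3.8 and~3.11]{GS} showed that
$\mathrm{mlt}(G)$ is at most $\Delta+1$ if the maximum degree is $\Delta$,
equals $3$ for two-dimensional grids, and is at most $4$ for planar
graphs. Thus $\Delta+2$, four and five observations respectively suffice
for $\M_G$, however large $d$ may be.

Part~(b) proves the conjecture of \citet[Section~1]{KKRSS} that their
Theorem~4.1 holds for all graphs. For the complete graph, part~(c)
recovers the sample size of \citet{RSTU}, and shows that the Gaussian
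criterion of \citet{SH} and \citet{LUZ} is also exact for $\T$.

In both~(a) and~(b), the set $N(\F)$ consists of the unit vectors
supported on a clique, since each of these arises by truncating a standard
Gaussian density to a half-space. The support of the estimator is
therefore the set of $x$ such that, for every clique $C$, the point $x_C$
lies in the convex hull of the projected data. This polytope was
identified by \citet{KKRSS}, who showed that it almost surely has full
dimension when $n>\omega(G)$. For the four-cycle with $n=3$ it thus has
full dimension, and yet the likelihood on $\M_G$ is unbounded with
positive probability. The next result shows that $\M_G$ continues to
behave differently from $\F_0$ and $\F_G$ in large samples.

\begin{prop}
\label{Prop:NoTent}
Suppose that $G$ is not chordal, and that $X_1,\ldots,X_n$ is a random
sample from $f_0\in\F_0$ with $n\geq\mathrm{mlt}(G)+1$. With positive
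probability, the maximum likelihood estimator over $\M_G$ does not belong
to $\F_G$, and its logarithm is not piecewise affine with finitely many
pieces.
\end{prop}

\section{Concluding discussion}
\label{Sec:Discussion}

For a model in the sense of Section~\ref{Sec:Models}, existence and
uniqueness of the nonparametric estimator reduce to a question about a
cone of matrices. For $\M_G$ this question is the semi-definite program of
minimising $\tr(K\Sh)$ over $K\in\K_G$ with $\tr K=1$, and every result
on Gaussian maximum likelihood thresholds of graphs carries over. Two
problems that we have not addressed are:
\begin{enumerate}
\item[(i)] Computing the estimator over $\M_G$. By
Proposition~\ref{Prop:NoTent}, a search over tent functions will not in
general find it.
\item[(ii)] Treating constraints that are not preserved by products, such
as those of directed graphical models, where our argument for uniqueness
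does not apply.
\end{enumerate}

\appendix
\section{Terms and results from convex analysis}
\label{Sec:Background}

The facts in this paragraph can be found in \citet{Rockafellar}. A convex
function with values in $(-\infty,\infty]$ is \emph{closed} if it is lower
semi-continuous; every such convex function agrees almost everywhere with
a closed one. Two members of $\F_0$ that agree almost everywhere are
equal. Each $f\in\F_0$ is continuous off the null set $\partial D_f$, and
on $D_f$ the function $\varphi_f$ is locally Lipschitz and almost
everywhere differentiable. The set $\bar D_f$ is the intersection of its
supporting half-spaces with outer normals in $N(f)$ (Theorem~18.8). Convex
functions that are finite on an open convex set, and converge to finite
limits on a dense subset, converge locally uniformly (Theorem~10.8).

If $u$ is the only outer unit normal to $D_f$ at $y\in\partial D_f$, then
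\begin{equation}
\label{Eq:Blowup}
t^{-1}(D_f-y)\ \text{ increases to }\ \{x:\ip{u}{x}<0\}
\ \text{ as }t\searrow0,
\end{equation}
because the union of these sets is an open convex cone whose polar is the
ray through $u$. Suppose also that $D_f$ is the intersection of finitely
many open convex sets. Then $y$ is on the boundary of one of them, and
each outer normal of that set at $y$ is an outer normal of $D_f$. Hence
$u$ is the only outer unit normal of that set at $y$.

We use two results of \citet[Lemma~1 and Proposition~2]{CS}. First, for
each $f\in\F_0$ there are $a>0$ and $b\in\R$ with
\begin{equation}
\label{Eq:Tail}
f(x)\leq e^{b-a\|x\|}\qquad\text{for all }x.
\end{equation}
Second, if log-concave densities $f_k$ converge in distribution to a
density $f$, then $f$ has a log-concave version and $f_k\to f$ almost
everywhere. The following consequences are also known (cf.\
\citealp{DSS}).

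\begin{lem}
\label{Lem:Limits}
(a) If $f_k,f\in\F_0$ and $f_k\to f$ in $L^1$, then $f_k\to f$ almost
everywhere, $\varphi_{f_k}\to\varphi_f$ locally uniformly on $D_f$, and
$\limsup_kf_k(x)\leq f(x)$ for every $x$.
(b) A sequence in $\F_0$ that satisfies (\ref{Eq:Tail}) with common
constants has a subsequence converging in $L^1$ to a member of $\F_0$.
\end{lem}

\begin{proof}
(a) The first claim was quoted above. A compact subset of $D_f$ lies in
the interior of the convex hull of finitely many points of $D_f$ at which
convergence holds. For large $k$, $\varphi_{f_k}$ is finite on this hull,
and the second claim follows. Given $x$, choose $z\in D_f$ such that
convergence holds at $(1-t)x+tz$ for each $t=1/2,1/3,\ldots$; almost every
$z\in D_f$ will do. Log-concavity gives
$f((1-t)x+tz)\geq\{\limsup_kf_k(x)\}^{1-t}f(z)^t$. Now let $t\to0$ and use
upper semi-continuity.

(b) The sequence is tight, and any weak limit has a density because of the
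envelope. Apply the result quoted above and dominated convergence.
\end{proof}

\section{Proofs}
\label{Sec:Proofs}

We shall use the following immediate consequence of the definitions. If
$A$ is invertible and $\tilde f(x)=|\det A|\,f(\mu+Ax)$, then
\begin{equation}
\label{Eq:Affine}
\K(\tilde f)=A^T\K(f)A.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{Prop:Envelope}]
Write $\varphi=\varphi_f$, let $U$ be uniform on the unit ball, and for
$\mu\in\R^d$ and invertible $A$ put
\[
J(\mu,A)=\E\varphi(\mu+AU)-\log|\det A|.
\]
This is finite when $\mu+AU$ is confined to a small ball in $D_f$, and it
is lower semi-continuous by Fatou's lemma. Its sublevel sets are compact,
by (\ref{Eq:Tail}) and the fact that $\E\|\mu+AU\|$ is a norm of
$(\mu,A)$. So $J$ has a minimiser $(\mu,A)$, and we take $K=(AA^T)^{-1}$.
By (\ref{Eq:Affine}), we may assume that the minimiser is $(0,I)$. Let
$m=\E\varphi(U)<\infty$. Then $D_f$ contains the open unit ball, and
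Jensen's inequality gives $\varphi(0)\leq m$ and
$v_de^{-m}\leq\int f=1$.

\emph{The envelope.} Let $\nu\in\R^d$, let $M$ be positive semi-definite
and let $t\in(0,1)$. By convexity,
\[
m\leq J\bigl(t\nu,(1-t)I+tM\bigr)
\leq(1-t)m+t\,\E\varphi(\nu+MU)-\log\det\{I+t(M-I)\}.
\]
Subtracting $m$, dividing by $t$ and letting $t\searrow0$ gives
$\E\varphi(\nu+MU)\geq m+\tr M-d$. Take $\nu=x/2$ and $M=xx^T/(2\|x\|)$,
with $M=0$ if $x=0$. Then $\nu+MU$ lies on the segment from $0$ to $x$
and has mean $x/2$, so $\E\varphi(\nu+MU)\leq\{m+\varphi(x)\}/2$. Hence
$\varphi(x)\geq m+\|x\|-2d$, and $f(x)\leq v_d^{-1}e^{2d-\|x\|}$.

\emph{Membership of the cone.} Suppose that $I\notin\K(f)$. By separation,
there is a symmetric $W$ with $\tr W>0$ and $\tr(WH)\leq0$ for all
$H\in\K(f)$. After subtracting a small multiple of $I$ from $W$, we may
assume that the second inequality is strict for $H\neq0$. For small
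$t\geq0$, let $A_t=(I+tW)^{1/2}$. We show that $J(0,A_t)<m$ for small
$t>0$.

Let $h(u)=\sup_{x\in D_f}\ip{u}{x}$. This function is lower
semi-continuous, and $h\geq1$ on the unit sphere. If $\|u\|=h(u)=1$, then
$u\in\partial D_f$, and any outer normal to $D_f$ at $u$ is also an outer
normal to the unit ball. So $u\in N(f)$, and $u^TWu<0$. The minimum of $h$
over the compact set of unit vectors with $u^TWu\geq0$ therefore exceeds
one. It follows that for some $t_0>0$,
\[
\|A_tu\|=(1+t\,u^TWu)^{1/2}\leq h(u)
\qquad\text{whenever }\|u\|=1\text{ and }0\leq t\leq t_0.
\]
Thus $A_t$ maps the open unit ball into $D_f$ for $t\in[0,t_0]$.

Fix $r\in(0,1)$. The set $Q=\{rA_tw:\|w\|\leq1,\ 0\leq t\leq t_0\}$ is a
compact subset of $D_f$. Let $\varphi_\eta$ be the convolution of
$\varphi$ with a smooth probability density supported in the ball of
radius $\eta$. For small $\eta$, it is smooth near $Q$, and its Hessian at
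each point of $Q$ has the form $H(f,\rho)$. Put $\tau(w)=(1-\|w\|^2)/2$.
Integration by parts gives $\E\{U_jg(U)\}=\E\{\tau(U)\partial_jg(U)\}$ for
smooth $g$. Since $A_t\dot A_t=W/2$, we obtain
\begin{align*}
\frac{d}{dt}\E\varphi_\eta(rA_tU)
&=r\,\E\ip{\nabla\varphi_\eta(rA_tU)}{\dot A_tU}\\
&=\frac{r^2}{2}\,\E\bigl[\tau(U)\tr\{W\nabla^2\varphi_\eta(rA_tU)\}\bigr]
\leq0.
\end{align*}
As $\eta\to0$ we have $\varphi_\eta\to\varphi$ uniformly on $Q$, so
\[
\E\varphi(rA_tU)\leq\E\varphi(rU)\leq rm+(1-r)\varphi(0)\leq m.
\]
Letting $r\nearrow1$ and using Fatou's lemma gives
$\E\varphi(A_tU)\leq m$. Hence
$J(0,A_t)\leq m-\frac12\log\det(I+tW)$, which is less than $m$ for small
$t>0$ because $\tr W>0$. This contradicts minimality.
\end{proof}

\begin{lem}
\label{Lem:Coercive}
Let $P$ have a finite first moment, and let $\K$ be a closed cone of
positive semi-definite matrices, no non-zero member of which annihilates
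$V_P$. For each $c\in\R$, the pairs $(\mu,K)$ with $K\in\K$ positive
definite and $\Lambda_P(\mu,K)\geq c$ have $\mu$, $K$ and $K^{-1}$
uniformly bounded.
\end{lem}

\begin{proof}
Let $X,X'$ be independent with distribution $P$. The function
$K\mapsto\E\|X-X'\|_K$ is continuous and positive on the compact set
$\{K\in\K:\tr K=1\}$. So there is $\delta>0$ such that
\[
\E\|X-\mu\|_K\geq\tfrac12\E\|X-X'\|_K\geq\delta(\tr K)^{1/2}
\]
for all $\mu$ and all $K\in\K$. If $\Lambda_P(\mu,K)\geq c$, then
$c\leq\frac d2\log\tr K-\delta(\tr K)^{1/2}$, which bounds $K$. Also
$\det K\geq e^{2c}$, which then bounds $K^{-1}$. Finally,
$\|\E X-\mu\|_K\leq\frac12\log\det K-c$ bounds $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Cones}]
The class $\G(\K)$ clearly satisfies (M1) and (M2). It satisfies (M3)
because a density that is a limit of Gaussian densities is Gaussian, with
the parameters converging. The positive definite members of $\K$ are dense
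in $\K$, and $\G(\K)\subseteq\F(\K)$, so both classes have cone $\K$.

For $\F(\K)$, property (M1) follows from (\ref{Eq:Affine}). If $p$ is the
density in (M2), then $D_p=D_f\cap D_g$, so $N(p)\subseteq N(f)\cup N(g)$
by Appendix~\ref{Sec:Background}. Also
$H(p,\rho)=\alpha H(f,\rho)+\beta H(g,\rho)$, and (M2) follows.

Now let $f_k\in\F(\K)$ converge in $L^1$ to $f\in\F_0$. By
Lemma~\ref{Lem:Limits}, $H(f,\rho)=\lim_kH(f_k,\rho)\in\K$. Let $u$ be the
only outer unit normal to $D_f$ at $y$; we must show that $uu^T\in\K$. Fix
$g\in\G(\K)$ and $\lambda\in\mathbb N$. For $\epsilon,t>0$, the density
proportional to
\[
g(x)f_k(y+tx)^\epsilon e^{\lambda\ip{u}{x}}
\]
lies in $\F(\K)$. The affine functions that support $\varphi_{f_k}$ at a
fixed point of $D_f$ have bounded coefficients, so $f_k(x)\leq e^{b+a\|x\|}$
for some $a,b$ and all large $k$. Let $k\to\infty$, then $\epsilon\to0$,
then $t\to0$. By dominated convergence and (\ref{Eq:Blowup}), there is
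$p_\lambda\in\F(\K)$ within $L^1$ distance $1/\lambda$ of the density
proportional to $g(x)e^{\lambda\ip{u}{x}}\one_{\{\ip{u}{x}\leq0\}}$.

Let $T_\lambda=I+(\lambda-1)uu^T$, and let $q_\lambda$ be the density of
$T_\lambda X$ when $X$ has density $p_\lambda$. As $\lambda\to\infty$,
dominated convergence shows that $q_\lambda$ converges in $L^1$ to the
density $q\in\F_0$ proportional to
$g(x-\ip{u}{x}u)e^{\ip{u}{x}}\one_{\{\ip{u}{x}\leq0\}}$. Let
$K_\lambda\in\K(q_\lambda)$ be given by Proposition~\ref{Prop:Envelope},
and let $P$ be uniform on a closed ball in $D_q$. Then
$L(q_\lambda,P)\to L(q,P)>-\infty$. By (\ref{Eq:Reduction}) and
Lemma~\ref{Lem:Coercive}, applied with the cone of all positive
semi-definite matrices, a subsequence of $K_\lambda$ converges to a
positive definite $K$. By (\ref{Eq:Affine}), the matrices
$\lambda^{-2}T_\lambda K_\lambda T_\lambda$ belong to $\K$, and along the
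subsequence they converge to $(u^TKu)\,uu^T$. Hence $uu^T\in\K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Examples}]
Each of the three stated cones is closed and convex and contains $I$. Each
class contains the Gaussian densities with precision matrix in the stated
cone. So it is enough to verify (M1)--(M3), and to check that every
$H(f,\rho)$ and $uu^T$ lies in the stated cone.

\emph{The class $\M_G$.} Conditional independence for a partition $A,B,S$
is equivalent to the almost everywhere identity
\[
f(x_A,x_B,x_S)f(x_A',x_B',x_S)=f(x_A',x_B,x_S)f(x_A,x_B',x_S).
\]
This is preserved by the operations in (M1) and (M2), and by almost
everywhere limits, so $\M_G$ is a model. For distinct non-adjacent $i,j$
it gives
\begin{equation}
\label{Eq:FourPoint}
f(x)f(x+se_i+te_j)=f(x+se_i)f(x+te_j),
\end{equation}
and by continuity this holds whenever the four points avoid
$\partial D_f$. Taking logarithms and integrating against $\rho$, for
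small $s$ and $t$, shows that $H(f,\rho)_{ij}=0$. Next, let $u$ be the
only outer unit normal at $y\in\partial D_f$, and suppose that
$u_iu_j\neq0$. Take
\begin{equation}
\label{Eq:Choice}
x=y-\epsilon u,\qquad s=2\epsilon/u_i,\qquad t=-2\epsilon/u_j.
\end{equation}
The function $\ip{u}{\cdot-y}$ takes the values
$-\epsilon,-\epsilon,\epsilon,-3\epsilon$ at the four points of
(\ref{Eq:FourPoint}), in the order written. For small $\epsilon>0$, by
(\ref{Eq:Blowup}), the third point lies outside $\bar D_f$ and the others
lie in $D_f$. This contradicts (\ref{Eq:FourPoint}), so $uu^T\in\K_G$.

\emph{The class $\T\cap\M_G$.} Properties (M1) and (M2) are clear for
$\T$. If $f_k\in\T$ converges to $f$ in $L^1$, then
Lemma~\ref{Lem:Limits}(a) gives the defining inequality for $f$ when
$x,x'\in D_f$. It extends to $x,x'\in\bar D_f$: move both points a
fraction $t$ of the way to some $z\in D_f$, and let $t\to0$, using
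$f((1-t)x+tz)\geq f(x)^{1-t}f(z)^t$ on the left and upper semi-continuity
on the right. For other pairs it is trivial, so (M3) holds. If $f\in\T$,
$i\neq j$ and $st<0$, then the left side of (\ref{Eq:FourPoint}) is at
most the right side. This yields $H(f,\rho)_{ij}\leq0$, and the choice
(\ref{Eq:Choice}) rules out $u_iu_j>0$.

\emph{The class $\F_G$.} We may take the functions $\varphi_C$ to be
closed, since closing them changes their sum only on a null set. Each
contributes to $H(f,\rho)$ a positive semi-definite matrix that vanishes
outside $C\times C$. The set $D_f$ is an intersection of cylinders, one
for each $C$, so each $u\in N(f)$ is supported on a clique. Thus
$\K(f)\subseteq\K_G'$.

Properties (M1) and (M2) are clear. For (M3), let $f_k\in\F_G$ converge to
$f$, and fix $z\in D_f$. Then $\varphi_{f_k}\to\varphi_f$ uniformly near
$z$. Subtracting from each summand an affine function that supports it at
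$z_C$, we may write, for large $k$,
\[
\varphi_{f_k}(x)=\ell_k(x)+\sum_C\psi_{C,k}(x_C),
\]
where each $\psi_{C,k}\geq0$ is closed and convex, and the affine function
$\ell_k$ supports $\varphi_{f_k}$ at $z$. The coefficients of $\ell_k$ are
bounded, so along a subsequence $\ell_k\to\ell$, and the $\psi_{C,k}$ are
uniformly bounded near $z_C$. The functions
$\exp\{-\psi_{C,k}(x_C)-\|x_C\|\}$ therefore have integrals bounded away
from zero and infinity. Applying Lemma~\ref{Lem:Limits} to their
normalisations, we find a further subsequence along which each
$\psi_{C,k}$ converges almost everywhere in $[0,\infty]$. Along this
subsequence, $\limsup_k\psi_{C,k}$ is convex; let $\psi_C$ be its closure.
Then $f(x)=\exp\{-\ell(x)-\sum_C\psi_C(x_C)\}$ almost everywhere, and
hence everywhere. Thus $f\in\F_G$.
\end{proof}

The next lemma is the magnification step described in
Section~\ref{Sec:Main}.

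\begin{lem}
\label{Lem:Local}
Let $\F$ be a model, let $g\in\F$ and let $x_0\in D_g$.
\begin{enumerate}
\item[(a)] If $K$ is a limit of matrices of the form $cH(f,\rho)$ with
$c>0$ and $f\in\F$, then $\F$ contains the density proportional to
$g(x)\exp(-\|x-x_0\|_K^2)$.
\item[(b)] If $u$ is in the closure of $N(\F)$, then $\F$ contains the
density proportional to $g(x)\one_{\{\ip{u}{x-x_0}\leq0\}}$.
\end{enumerate}
\end{lem}

\begin{proof}
By (M1) we may take $x_0=0$. Call a closed convex function
$\psi:\R^d\to[0,\infty]$ \emph{allowed} if $\int ge^{-\psi}>0$ and the
density proportional to $ge^{-\psi}$ belongs to $\F$. By dominated
convergence and (M3), a closed convex $\psi\geq0$ with $\int ge^{-\psi}>0$
is allowed whenever it is an almost everywhere limit of allowed functions.

(a) Let $f\in\F$ and $\varphi=\varphi_f$. For $t>0$ and a point $y\in D_f$
at which $\varphi$ is differentiable, put
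\[
\psi_{y,t}(x)=t^{-2}\{\varphi(y+tx)-\varphi(y)-t\ip{\nabla\varphi(y)}{x}\}.
\]
This function is closed, convex and non-negative, and is finite near the
origin. Repeated use of (M1) and (M2) shows that every finite positive
combination of such functions is allowed. Let $Y_1,Y_2,\ldots$ be
independent with density $\rho$, and put $\Psi_t(x)=\E\psi_{Y_1,t}(x)$.
This is convex, closed by Fatou's lemma, and finite near the origin. By
the strong law for non-negative variables and Fubini's theorem, there is a
realisation for which $k^{-1}\sum_{j\leq k}\psi_{Y_j,t}\to\Psi_t$ almost
everywhere. So $c\Psi_t$ is allowed for every $c>0$.

The function $\Phi(z)=\E\varphi(Y_1+z)$ is smooth near the origin, where
it has gradient $\E\nabla\varphi(Y_1)$ and Hessian $H(f,\rho)$. Hence, for
each $x$,
\[
\Psi_t(x)=t^{-2}\{\Phi(tx)-\Phi(0)-t\ip{\nabla\Phi(0)}{x}\}
\to\tfrac12x^TH(f,\rho)x
\]
as $t\to0$. Thus $c\,x^TH(f,\rho)x$ is allowed for all $c>0$, and one more
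passage to the limit shows that $x^TKx$ is allowed.

(b) Let $u$ be the only outer unit normal to $D_f$ at $y$, where $f\in\F$,
and let $D_t=t^{-1}(D_f-y)$. By (\ref{Eq:Blowup}), $D_t$ meets $D_g$ when
$t$ is small. For such $t$, (M1) and (M2) show that
$\epsilon\{\varphi_f(y+tx)-\min\varphi_f\}$ is allowed for all
$\epsilon>0$. Letting $\epsilon\to0$, we see that the function equal to
$0$ on $\bar D_t$ and $\infty$ elsewhere is allowed. Letting $t\to0$
proves the claim for $u\in N(\F)$, and a further limit extends it to the
closure.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{Thm:Main}]
(i) Assume (E), and choose $f_k\in\F$ such that $L(f_k,P)$ is bounded
below and tends to $\sup_{f\in\F}L(f,P)$. By (\ref{Eq:Reduction}) and
Lemma~\ref{Lem:Coercive}, the associated $\mu_k$, $K_k$ and $K_k^{-1}$ are
bounded. Proposition~\ref{Prop:Envelope} then shows that the $f_k$ satisfy
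(\ref{Eq:Tail}) with common constants. By Lemma~\ref{Lem:Limits} and (M3),
a subsequence converges in $L^1$ to some $f^*\in\F$, and along it
$\limsup_kf_k\leq f^*$ everywhere. The functions $\log f_k$ are uniformly
bounded above, so Fatou's lemma gives $\lim_kL(f_k,P)\leq L(f^*,P)$.

(ii) Let $f^*$ be any maximiser. Since $L(f^*,P)>-\infty$, we have
$\supp P\subseteq\bar D_{f^*}$. Now $\bar D_{f^*}$ is an intersection of
half-spaces with outer normals in $N(\F)$. Each of them contains
$\supp P$, and so contains $R_P$. Thus $R_P\subseteq\bar D_{f^*}$.
Conversely, suppose that $x_0\in D_{f^*}\setminus R_P$. Then
$\ip{u}{x_0}>\sup_{z\in\supp P}\ip{u}{z}$ for some $u\in N(\F)$. The
truncation in Lemma~\ref{Lem:Local}(b) removes positive mass from $f^*$
without changing it on $\supp P$, so after normalisation the likelihood is
strictly larger. This contradiction shows that $\bar D_{f^*}=R_P$.

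(iii) Here we use the geometric mean, as in \citet{CSS}. If $f_1$ and
$f_2$ are maximisers, then they have the same support by~(ii), so
$c=\int(f_1f_2)^{1/2}>0$. By (M2), the density $(f_1f_2)^{1/2}/c$ belongs
to $\F$. Its log-likelihood is $L(f_1,P)-\log c$, so $c\geq1$. Then
$\int(f_1^{1/2}-f_2^{1/2})^2=2-2c\leq0$, and $f_1=f_2$.

(iv) Scale the non-zero generators $H(f,\rho)$ and $uu^T$ of $\K(\F)$ to
have trace one, and let $\mathcal E$ be the closure of the resulting set.
It is compact, so its convex hull is compact and equals
$\{K\in\K(\F):\tr K=1\}$. If (E) fails, then a finite convex combination
of members of $\mathcal E$ annihilates $V_P$. As these matrices are
positive semi-definite, a single $K\in\mathcal E$ annihilates $V_P$.

Take $f\in\F$ with $L(f,P)>-\infty$, fix $z\in D_f$, and let
$g(x)=2^{-d}f((x+z)/2)$. Then $g\in\F$ and
$\supp P\subseteq\bar D_f\subseteq D_g$. Also $L(g,P)>-\infty$, since
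$g(x)\geq2^{-d}\{f(x)f(z)\}^{1/2}$. Fix $x_0\in\supp P$. If $K$ is a limit
of scaled matrices $H(f,\rho)$, put $\psi(x)=\|x-x_0\|_K^2$. Otherwise
$K=uu^T$ with $u$ in the closure of $N(\F)$; in this case put
$\psi(x)=\ip{u}{x_0-x}$ where this is non-negative, and $\psi(x)=\infty$
elsewhere. In either case, Lemma~\ref{Lem:Local} and (M2) show that the
density $g_\lambda$ proportional to $ge^{-\lambda\psi}$ belongs to $\F$
for every $\lambda>0$. Moreover $\psi=0$ on $\supp P$, while $\psi>0$
Lebesgue almost everywhere. Hence, as $\lambda\to\infty$,
\[
L(g_\lambda,P)=L(g,P)-\log\int ge^{-\lambda\psi}\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Gauss}]
By Proposition~\ref{Prop:Envelope}, $\K(\F)$ contains a positive definite
matrix. So, by Proposition~\ref{Prop:Cones}, $\G$ is a model with the same
cone as $\F$. The claims about existence and uniqueness now follow from
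Theorem~\ref{Thm:Main}.

Assume (E). Given $f\in\F$, take $(\mu,K)$ as in (\ref{Eq:Reduction}), and
let $r=\{\tr(K\Sh)\}^{1/2}>0$. Then
\[
\frac1n\sum_{i=1}^n\|X_i-\mu\|_K
\geq\frac1n\Bigl(\sum_{i=1}^n\|X_i-\mu\|_K^2\Bigr)^{1/2}
\geq\frac{r}{\sqrt n}.
\]
The density $g\in\G$ with mean $\bar X$ and precision matrix $dK/r^2$ has
$L(g,P_n)=\frac12\log\det K-\frac d2\log(2\pi er^2/d)$. Therefore
\[
L(f,P_n)-L(g,P_n)\leq2d-\log v_d-\frac{r}{\sqrt n}
+\frac d2\log\frac{2\pi er^2}{d}.
\]
The right side is largest at $r=d\sqrt n$. The unit ball contains a cube
of side $2/\sqrt d$, so $v_d\geq(4/d)^{d/2}$. The right side is thus at
most $\frac d2\log(\pi e^3nd^2/2)$, and $\pi e^3/2<32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Graphs}]
We apply Theorem~\ref{Thm:Main} with the cones of
Proposition~\ref{Prop:Examples}.

(a) The criterion is (E). The space $V_{P_n}$ is spanned by the $n-1$
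differences $X_i-X_n$, which have a joint density. So (E) holds almost
surely if $n-1\geq\mathrm{mlt}(G)$. If $n-1<\mathrm{mlt}(G)$, then the
tuples of differences for which (E) fails form a set of positive measure
that is invariant under scaling. This set therefore has positive measure
in every neighbourhood of the origin. Since $f_0$ is positive on a ball,
(E) fails with positive probability.

(b) We have $\tr(\sum_CK_C\Sh)=\sum_C\tr(K_C\Sh)$, a sum of non-negative
terms. So (E) holds if and only if every $\Sh_{CC}$ is positive definite.
Almost surely, $\Sh_{CC}$ has rank $\min(n-1,|C|)$.

(c) If $\Sh_{ii}=0$, then $e_ie_i^T$ violates (E). Suppose from now on
that the diagonal of $\Sh$ is positive. If
$\Sh_{ij}=(\Sh_{ii}\Sh_{jj})^{1/2}$ for an edge $\{i,j\}$, then $vv^T$
violates (E), where $v=\Sh_{jj}^{1/2}e_i-\Sh_{ii}^{1/2}e_j$. Conversely,
let $K$ violate (E), so that $K\Sh=0$. Write $K$ as a direct sum of
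irreducible blocks, and let $K_{BB}$ be a non-zero block. Then
$K_{BB}\Sh_{BB}=0$, so $K_{BB}$ is singular, $|B|\geq2$ and $B$ contains
an edge of $G$. The Perron--Frobenius theorem, applied to $cI-K_{BB}$ for
large $c$, shows that the null space of $K_{BB}$ is spanned by a vector
$p$ with positive entries. Hence $\Sh_{BB}$ is a positive multiple of
$pp^T$, and the strict inequality fails on that edge. Finally, when
$n\geq3$, all principal submatrices of $\Sh$ of order at most two are
almost surely non-singular.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:NoTent}]
Label the vertices so that $1,\ldots,k$ is a chordless cycle with
$k\geq4$, and let $\theta=\pi/k$. Consider the quadratic form
\[
\cos\theta\sum_{j=1}^kx_j^2-\sum_{j=1}^{k-1}x_jx_{j+1}+x_kx_1.
\]
On $\R^k$, its eigenvalues are $\cos\theta-\cos\{(2l+1)\theta\}\geq0$ for
$l=0,\ldots,k-1$, and its null space is spanned by $(\cos j\theta)_j$ and
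$(\sin j\theta)_j$. As a form on $\R^d$, it therefore has a non-zero
matrix $K^0\in\K_G$. A clique $C$ contains at most two vertices of the
cycle, and if it contains two they are neighbours on the cycle. Since
$\sin\theta\neq0$, the null space of $K^0$ projects onto $\R^C$. As
$n\geq\mathrm{mlt}(G)+1\geq\omega(G)+1$, a generic data set $x^0$ of $n$
points in this null space has every $\Sh_{CC}$ non-singular. After
translating and shrinking it, we may assume that its points lie in
$D_{f_0}$.

For data near $x^0$, we have $\tr(K\Sh)\geq\delta\tr K$ on $\K_G'$, with a
fixed $\delta>0$. The likelihood on $\G(\K_G')$ is therefore bounded above
uniformly over such data. By Theorem~\ref{Thm:Gauss}, the same is true on
$\F(\K_G')$. On the other hand, the supremum of the log-likelihood over
$\G(\K_G)\subseteq\M_G$ is a supremum of continuous functions of the data.
It is thus lower semi-continuous, and it is infinite at $x^0$ because
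$K^0$ violates (E). So for all data in some neighbourhood of $x^0$, the
estimator over $\M_G$ lies outside $\F(\K_G')$ whenever it exists. This
neighbourhood has positive probability, and the estimator exists almost
surely.

We know that $\F_G\subseteq\F(\K_G')$. It remains to show that
$f\in\F(\K_G')$ whenever $f\in\M_G$ and $\varphi_f$ is piecewise affine
with finitely many pieces. The distributional Hessian of $\varphi_f$ on
$D_f$ is then a sum over the $(d-1)$-dimensional faces between the pieces.
A face with unit normal $\nu$ contributes a positive multiple of
$\nu\nu^T$ times its surface measure. Choosing $\rho$ concentrated near a
relative interior point of the face shows that $\nu\nu^T\in\K(f)$. Hence
$\K(f)$ is generated by rank-one members of $\K_G$. If $vv^T\in\K_G$, then
$v$ is supported on a clique, so $\K(f)\subseteq\K_G'$.
\end{proof}

\end{document}
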